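# On high dimensional one-sample tests for arbitrary norms with subpolynomial sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a distribution on $\mathbb R^d$ that is symmetric about an unknown point $\theta$, and let $\sigma$ be the upper quartile of the distance from $\theta$ in a given norm. For arbitrary norms, the known error bounds require a sample size of order $d$ to locate $\theta$ within a small fraction of $\sigma$. We show that $\exp\{C\sqrt{\log d\log\log d}\}\,t^{-2}\log(2/t)$ observations suffice, at any fixed error probability, to estimate $\theta$ within $t\sigma$ and to test $\theta=0$ against $\|\theta\|\ge t\sigma$, for $0<t\le1$. This holds for every norm and every symmetric distribution, with no condition on moments or dependence. It fails without symmetry, and some norms require order $\log d$ observations. If an upper bound for the dispersion matrix is known, a second procedure attains the Gaussian estimation error in every norm up to a factor $\log^3 d$, once the sample size is at least of order $\log^2 d$.

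**Keywords** central symmetry, HDLSS data, heavy tails, interpoint distances, normed spaces, sample complexity.

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are independent copies of $X=\theta+\varepsilon\in\mathbb R^d$, where $\varepsilon$ and $-\varepsilon$ have the same unknown distribution and $d\ge3$. We wish to test $H_0:\theta=0$, with departures from $H_0$ measured in a given norm $\|\cdot\|$. The size of the noise is measured by
$$\sigma=\min\{r\ge0:P(\|\varepsilon\|\le r)\ge3/4\},$$
which is finite for every distribution.

Many tests for high dimension low sample size (HDLSS) data rely on Euclidean geometry (see Chen and Qin (2010); Wang et al. (2015); Feng (2026)). Saha, Sarkar and Ghosh (2016) compared functions of $\|X_i+X_j\|$ and $\|X_i-X_j\|$. For the Euclidean norm, under fourth moment and weak dependence conditions, they proved consistency for fixed $n$ when $\|\theta\|^2/d$ stays away from zero. The signal is then at least a fixed fraction of $\sigma$. They went on to other distances in order to weaken the moment conditions, and they suggested the use of such tests in Banach spaces. This raises a basic question. With no assumption other than symmetry, and for an arbitrary norm, can a shift by a small fraction of $\sigma$ be detected from far fewer than $d$ observations?

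The closest results concern estimation. Lugosi and Mendelson (2019), Depersin and Lecué (2022) and Oliveira and Resende (2023) constructed robust estimators of the mean for general norms. For symmetric noise, their bounds contain a term of order $E\|\bar X-\theta\|$. If $\varepsilon$ is uniform on the signed coordinate vectors and the norm is $\ell_1$, this term is at least $\sigma/e$ for all $n\le d$. Better bounds are known under geometric assumptions, namely for Hilbert and smooth spaces (Minsker (2015); Whitehouse et al. (2024)), uniformly convex spaces (Bartl et al. (2025)) and $\ell_p$ norms (Aden-Ali et al. (2026)). Novikov et al. (2023) used symmetry to remove moment conditions for product and elliptical distributions in the Euclidean norm.

We answer the question in the affirmative. Throughout, $C,C_0,C_1$ denote absolute constants, $C$ may change from line to line, and
$$\Lambda_d=\exp\{C\sqrt{\log d\,\log\log d}\}.$$
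This quantity grows more slowly than every power of $d$. In Section 2, we prove that about $\Lambda_d t^{-2}\log(2/t)$ observations suffice for testing and estimation at accuracy $t\sigma$, for all norms and all symmetric distributions. In Section 3, we assume a known bound for the dispersion matrix and obtain the Gaussian error up to a factor $\log^3d$. Section 4 shows that a growing sample size and symmetry are both needed, and that distances between the raw observations are not enough. Section 5 states what remains open. The proofs are collected in the Appendix.

## 2 Tests based on arbitrary norms

We first compress groups of observations into estimates of $\theta$ and then apply an interpoint distance test to these estimates. Call a statistic $T$ *equivariant* if $T(sx_1+a,\ldots,sx_n+a)=sT(x_1,\ldots,x_n)+a$ for all $a\in\mathbb R^d$ and $s=\pm1$. An equivariant statistic is again symmetric about $\theta$, so independent copies of it can serve as new observations.

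Let $K$ be the unit ball of $\|\cdot\|$. Let $|\cdot|$ be a Euclidean norm, with unit ball $B$ and standard normal vector $G$. By the theorem of John (1948), it can be chosen so that
$$\|x\|\le|x|\le\sqrt d\,\|x\|\qquad\text{for all }x. \tag{1}$$
We use this choice in the present section. Averaging reduces the Euclidean error, but (1) costs a factor $\sqrt d$. To avoid this loss, we average with matrix weights computed from differences between observations.

Call a map $\psi:\mathbb R^d\to\mathbb R^d$ *$\eta$-smooth* if $\psi(x)=E\psi_0(x+\eta G)$ for some $\psi_0$ that is 1-Lipschitz in $|\cdot|$. Averages of translates of such a map are $\eta$-smooth as well. For a block $x=(x_1,\ldots,x_k)$ of vectors with mean $\bar x$, and $c\sim N(0,I_k)$ with coordinate mean $\bar c$, put
$$Z_c(x)=\frac1k\sum_{i=1}^kc_ix_i,\qquad Z_c^\circ(x)=\frac1k\sum_{i=1}^k(c_i-\bar c)x_i,\qquad W_\psi(x)=E_c\,\nabla\psi\big(Z_c^\circ(x)\big),$$
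where $\nabla\psi$ is the Jacobian matrix. The matrix $W_\psi(x)$ does not change if the whole block is translated or negated. In particular, $W_\psi$ of a block of noise vectors can be computed without knowing $\theta$.

A map with small values may have large derivatives. Nevertheless, under symmetry, $W_\psi(x)\bar x$ is nearly as small as the values of $\psi$, in every norm.

**Lemma 1.** *Let $\psi$ be $\eta$-smooth, let $y_1,\ldots,y_k$ be fixed vectors with $|y_i|\le D$, and let $x_i=s_iy_i$, where the $s_i$ are independent uniform signs. Then $W_\psi(x)\bar x=g(x)+R(x)$, where*
$$N\big(g(x)\big)\le k^{3/2}\,E_c\,N\big(\psi(Z_c(x))\big)\quad\text{for every norm }N, \tag{2}$$
$$\big(E_s|R(x)|^2\big)^{1/2}\le C_0\,D\,(1+D/\eta)^2e^{-k/13}. \tag{3}$$

By conditioning, the lemma applies to any independent symmetric vectors bounded by $D$, provided that $\psi$ is independent of them. Its proof separates a low frequency part, controlled in every norm, from a high frequency part that is exponentially small in the Euclidean norm. This device is modelled on the proof of the logarithmic bound for the Rademacher projection (see Pisier (1989)).

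From now on, let
$$k=\lceil C_1\log d\rceil,\qquad Q=4k^{3/2},\qquad \kappa=18C_0d^{5/2}e^{-k/13}.$$
We take $C_1$ so large that, for all $d\ge3$,
$$k\ge\max(16,4\log d),\qquad 2\sqrt d\,e^{-k/2}\le1,\qquad \kappa\le(dk^3)^{-2}. \tag{4}$$

Assume for the moment that $\|\varepsilon\|\le1$. As in real interpolation (see Bergh and Löfström (1976)), we describe an error by two numbers $\rho$ and $h$ such that it lies in $\rho K+hB$. The following step reduces $h$ sharply and increases $\rho$ only by the factor $Q$.

Given $0<\rho\le h$, let $\Pi$ be the Euclidean projection onto $4\rho K$, and put
$$\eta=h/\sqrt d,\qquad S(x)=x-E\,\Pi(x+\eta G).$$
Both $\Pi$ and $\mathrm{id}-\Pi$ are 1-Lipschitz, so $S$ and $\mathrm{id}-S$ are $\eta$-smooth. Take a block $Y=(Y_1,\ldots,Y_k)$ of independent copies of the current estimate, and $m$ blocks $X^{(1)},\ldots,X^{(m)}$ of $k$ fresh observations each. With independent $c,c'\sim N(0,I_k)$, define
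$$J_i=E_{c,c'}\,\nabla S\big(Z_c^\circ(Y)+\rho Z_{c'}^\circ(X^{(i)})\big),\qquad Y^+=\bar Y+\frac1m\sum_{i=1}^mJ_i\big(\bar X^{(i)}-\bar Y\big). \tag{5}$$
The statistic $Y^+$ is equivariant.

**Lemma 2.** *Suppose that $\|\varepsilon\|\le1$ almost surely and $0<\rho\le h$. Let the $Y_j-\theta$ be independent, symmetric, independent of the fresh blocks, and contained in $\rho K+hB$. Then, with $\mathrm{dist}$ denoting Euclidean distance,*
$$\big\{E\,\mathrm{dist}^2(Y^+-\theta,\;Q\rho K)\big\}^{1/2}\le\Big(\frac{Q}{\rho\sqrt m}+\kappa\Big)h .$$

It is important that each $J_i$ involves only one fresh block. The fresh noise then moves the argument of $S$ by only about $\rho$ in norm, while the $m$ terms remain conditionally independent and can be averaged in Euclidean space. Starting from a sample mean, about $\sqrt{\log d/\log\log d}$ steps bring $h$ below $\rho$.

**Lemma 3.** *For every norm and every $t\in(0,1]$, there is an equivariant statistic $T$ of $N\le\Lambda_dt^{-2}$ observations such that $P(\|T-\theta\|>t)\le1/25$ whenever $\varepsilon$ is symmetric and $\|\varepsilon\|\le1$ almost surely.*

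It remains to deal with unbounded noise of unknown scale. For each point of a finite collection, consider the smallest closed ball around it that contains more than half of the collection. The *metric median* is the point whose ball is smallest, with ties resolved by index (Nemirovsky and Yudin (1983); Hsu and Sabato (2016)). It is equivariant.

Given $t\in(0,1]$ and $\delta\in(0,1)$, take $T$ and $N$ from Lemma 3 at accuracy $t/18$, and proceed as follows.

1. Form $101N$ metric medians, each from its own $\lceil8\log(2525N)\rceil$ observations.
2. Arrange $100N$ of them in disjoint pairs, and let $\hat\sigma$ be the largest distance within a pair.
3. Call the other medians $V_1,\ldots,V_N$, and put $U=\hat\sigma\,T(V_1/\hat\sigma,\ldots,V_N/\hat\sigma)$. If $\hat\sigma=0$, put $U=V_1$.
4. Repeat these steps on disjoint data to get $U_1,\ldots,U_{2q}$, where $q=\lceil32\log(1/\delta)\rceil$.

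The estimator $\hat\theta$ is the metric median of $U_1,\ldots,U_{2q}$. The test rejects $H_0$ when
$$\sum_{j=1}^q\mathbf 1\big\{\|U_{2j-1}+U_{2j}\|>\|U_{2j-1}-U_{2j}\|\big\}\ge\frac{5q}8 . \tag{6}$$

**Theorem 1.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, $d\ge3$, and let $t\in(0,1]$ and $\delta\in(0,1)$. The above procedure depends only on the norm, $t$ and $\delta$, and it uses at most*
$$\Lambda_d\;t^{-2}\log(2/t)\,\log(2/\delta)$$
*observations. For every distribution that is symmetric about $\theta$, the following hold.*

*(a) $P(\|\hat\theta-\theta\|>t\sigma)\le\delta$.*

*(b) The test (6) rejects with probability at most $\delta$ if $\theta=0$, and with probability at least $1-\delta$ if $\theta\ne0$ and $\|\theta\|\ge t\sigma$.*

In particular, suppose that $n\ge d^a$ for some fixed $a>0$, however small. Letting $t$ and $\delta$ decrease slowly, we get tests whose size tends to 0 and whose power tends to 1 whenever $\liminf_{d\to\infty}\|\theta\|/\sigma>0$. The norms and the distributions may vary arbitrarily with $d$. The factor $t^{-2}$ is already needed for normal noise along a single line.

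The theorem also covers the two-sample shift problem, with no symmetry assumption on the populations. If $X$ and $X'$ are independent and $X-\Delta$ has the distribution of $X'$, then $X-X'$ is symmetric about $\Delta$. In that case, $\sigma$ is the upper quartile of the interpoint distance within either population.

## 3 Tests based on a bound for the dispersion matrix

Now suppose that a positive definite matrix $\Sigma$ with $\mathrm{Cov}(\varepsilon)\preceq\Sigma$ is known. Let $\ell$ be the expected norm of an $N(0,\Sigma)$ vector. Under $N(\theta,\Sigma)$ sampling, the minimax risk for estimating $\theta$ is $\ell/\sqrt n$.

Under heavy tails, $E\|\bar X-\theta\|$ can be much larger. For instance, take the $\ell_\infty$ norm and let $\varepsilon$ be uniform on the vectors $\pm\sqrt d\,\mathbf e_j$, where the $\mathbf e_j$ are the coordinate vectors. Then $\Sigma=I$ and $\ell$ is of order $\sqrt{\log d}$, but $E\|\bar X-\theta\|\ge\sqrt d/(en)$ for $n\le d$. Bartl and Mendelson (2025) obtained bounds of Gaussian type for classes of functions with mean zero, a setting that does not include an unknown location.

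In this section, choose coordinates in which $\Sigma=I$, and let $|\cdot|$ be the usual Euclidean norm. Put $\eta=4/\sqrt k$ and $r=768\,\eta\ell$, and let $\Pi$ be the Euclidean projection onto $rK$. Take blocks $X^{(0)},\ldots,X^{(k)}$ of $k$ observations each. Starting from $M_0=I$, define for $0\le l<k$
$$\psi_l(z)=E\,\Pi\big(M_l(z+\eta G)\big),\qquad W_l=W_{\psi_l}(X^{(l)}),\qquad M_{l+1}=M_l-\tfrac12W_l,$$
and set
$$U=\frac12\sum_{l<k}W_l\bar X^{(l)}+M_k\bar X^{(k)}. \tag{7}$$
The weights add up to $I$, and $U$ is equivariant.

When more data are available, we replace each observation in (7) by $\sqrt m$ times a mean of $m$ observations and divide the result by $\sqrt m$. We take the largest $m$ that allows $2q$ independent copies of $U$, and we form $\hat\theta$ and the test (6) as before.

**Theorem 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, $d\ge3$, let $\delta\in(0,1)$ and $n\ge C\log^2d\,\log(2/\delta)$, and put*
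$$r_n=C\,(\log d)^3\,\ell\,\sqrt{\log(2/\delta)/n}.$$
*If $\varepsilon$ is symmetric and $\mathrm{Cov}(\varepsilon)\preceq\Sigma$, then $P(\|\hat\theta-\theta\|>r_n)\le\delta$, and the test has power at least $1-\delta$ whenever $\|\theta\|\ge r_n$. The test has level at most $\delta$ for every distribution symmetric about $0$, whether or not the bound on the dispersion matrix holds.*

For fixed $\delta$, the estimation error is therefore optimal in every norm up to the factor $\log^3d$. We make no such claim for the test. For some norms, including the Euclidean one, detection is possible below the estimation error.

## 4 Analysis of three examples

The following examples explain the form of Theorem 1. The first uses the standard second moment method, and the other two use the familiar collision argument (see Paninski (2008)).

**Proposition 1.** *Consider tests based on $n$ observations that have level $\alpha$ for all distributions symmetric about $0$.*

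*(a) For the $\ell_\infty$ norm, every such test has power at most $\alpha+\frac12\sqrt{2^n/d}$ against some symmetric distribution with $\|\theta\|=\sigma=1$.*

*(b) For the $\ell_1$ norm, every such test has power at most $\alpha+n^2/(2d)$ against some asymmetric distribution with $\|X\|=1$ almost surely and $\|EX\|=1$.*

*(c) Let $\|x\|=\max\{|x^{(1)}|,\sum_{j\ge2}|x^{(j)}|\}$. There is a symmetric distribution with $\|\theta\|=\sigma=1$ against which every such test that depends only on the norms of linear combinations $\sum a_iX_i$ has power at most $\alpha+n^2/\{2(d-1)\}$.*

Part (a) shows that no fixed sample size works for all norms. Part (b) shows that the corresponding problem for a mean, without symmetry, needs a sample size of order at least $\sqrt d$. Part (c) applies to every statistic of the form $\sum_{i<j}\{\phi(\|X_i+X_j\|)-\phi(\|X_i-X_j\|)\}$ calibrated by sign changes. Hence no choice of $\phi$ can replace the compression step of Section 2.

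## 5 Concluding remarks

Symmetry is commonly used in one-sample tests to control the level. We have shown that it also changes the sample size needed for power. For every norm on $\mathbb R^d$, it makes testing and estimation at a fixed fraction of the noise level possible with $d^{o(1)}$ observations, and no moment or dependence condition is needed.

The exact dependence on $d$ remains open. Our results place the worst case between order $\log d$ and $\Lambda_d$, and we have not proved that a power of $\log d$ suffices in Theorem 1. The constants in our construction are large, and we have not studied its numerical performance. A practical procedure with similar guarantees would be useful.

## Appendix

**Proof of Lemma 1:** Let $u=\sqrt k\,\bar c$. It is standard normal and independent of $Z_c^\circ(x)$, and $Z_c(x)=Z_c^\circ(x)+u\bar x/\sqrt k$. Let $\varphi$ be the standard normal density, and put
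$$f(v)=E_c\,\psi\big(Z_c^\circ(x)+v\bar x/\sqrt k\big),\qquad H(v)=f(v)\varphi(v),$$
$$A_s(\omega)=\int H(v)\sin(\omega v)\,dv=E_c\big[\psi(Z_c(x))\sin(\omega u)\big].$$
Neither $W_\psi$ nor $A_s$ changes when a constant is added to $\psi$. In deriving (8)–(10), we may therefore assume that $\psi(0)=0$.

By differentiating the Gaussian kernel, we see that the $j$-th derivative of $\psi$ along a Euclidean unit vector has length at most $C\eta^{1-j}$, for $j=1,2,3$. Hence $|f(v)|\le D(1+|v|)$ and $|f^{(j)}(v)|\le CD(D/\eta)^{j-1}$. Three integrations by parts show that the Fourier transform of $H$, and in particular $A_s$, satisfies
$$|A_s(\omega)|\le CD(1+D/\eta)^2\omega^{-3},\qquad\omega>0. \tag{8}$$
Since $H'(0)=(2\pi k)^{-1/2}W_\psi(x)\bar x$, Fourier inversion gives
$$W_\psi(x)\bar x=\sqrt{2k/\pi}\int_0^\infty\omega A_s(\omega)\,d\omega. \tag{9}$$
Let $g$ and $R$ be the contributions of $\omega\le\sqrt k$ and $\omega>\sqrt k$, respectively. For the original $\psi$ we have $N(A_s(\omega))\le E_cN(\psi(Z_c(x)))$, and (2) follows.

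To bound $R$, replace $c_i$ by $s_ic_i$. Then
$$A_s(\omega)=\mathrm{Im}\,E_c[F(c)\chi_s(c)],\qquad F(c)=\psi(Z_c(y)),\qquad \chi_s(c)=e^{i\omega\langle s,c\rangle/\sqrt k}.$$
The function $F$ does not depend on $s$, and $E|F|^2\le D^2$. The Gram matrix of the $2^k$ functions $\chi_s$ has entries $\exp\{-\omega^2\sum_i(s_i-s_i')^2/(2k)\}$. Its rows all sum to $(1+e^{-2\omega^2/k})^k$, which therefore bounds its operator norm. Applying this bound to each coordinate of $F$, we get for $\omega\ge\sqrt k$
$$E_s|A_s(\omega)|^2\le\Big(\frac{1+e^{-2}}2\Big)^kD^2\le e^{-k/2}D^2. \tag{10}$$
Use (10) for $\omega\le e^{k/12}$ and (8) for larger $\omega$. Minkowski's inequality yields
$$\big(E_s|R|^2\big)^{1/2}\le\sqrt k\,D\big\{e^{-k/4}e^{k/6}+C(1+D/\eta)^2e^{-k/12}\big\},$$
which implies (3). $\square$

**Proof of Lemma 2:** Write $\xi_j=Y_j-\theta$, and let $\varepsilon^{(i)}$ be the block of noise vectors in $X^{(i)}$. In the definition of $J_i$, we may replace $Y$ by $\xi$ and $X^{(i)}$ by $\varepsilon^{(i)}$. With $\bar J=m^{-1}\sum_iJ_i$,
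$$Y^+-\theta=(I-\bar J)\bar\xi+\frac1m\sum_{i=1}^mJ_i\bar\varepsilon^{(i)}. \tag{11}$$
By (1) and $\rho\le h$, all vectors $\xi_j$ and $\rho\varepsilon_j^{(i)}$ have Euclidean length at most $D=2\sqrt d\,h$. Since $D/\eta=2d$, the right side of (3) is at most $\kappa h$.

For the first term of (11), condition on the fresh blocks. Then $I-\bar J=W_\psi(\xi)$, where
$$\psi(z)=\frac1m\sum_{i=1}^mE_{c'}\,(\mathrm{id}-S)\big(z+\rho Z_{c'}^\circ(\varepsilon^{(i)})\big).$$
This map is $\eta$-smooth, does not depend on $\xi$, and takes its values in the convex set $4\rho K$. By Lemma 1, $(I-\bar J)\bar\xi=g+R$, with $\|g\|\le Q\rho$ and $E|R|^2\le\kappa^2h^2$.

For the second term, condition on $\xi$. Then $J_i=W_{\tilde\psi}(\rho\varepsilon^{(i)})$, where $\tilde\psi(z)=E_c\,S(Z_c^\circ(\xi)+z)$ is $\eta$-smooth and does not depend on the fresh blocks. We bound its values in the Euclidean norm.

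Let $a=(k^{-1}\sum_jc_j^2)^{1/2}$, and define $a'$ from $c'$ in the same way. By the Cauchy–Schwarz inequality,
$$Z_c^\circ(\xi)+\rho Z_{c'}(\varepsilon^{(i)})\in(a+a')\rho K+ahB.$$
By (1), the distance from this point to $4\rho K$ is at most $ah+\sqrt d\,\rho\,(a+a'-4)_+$. We have $Ea\le1$, and Gaussian concentration gives $P(a>1+v)\le e^{-kv^2/2}$, so that $E(a-2)_+\le e^{-k/2}$. Also $|S(x)|\le\mathrm{dist}(x,4\rho K)+\eta\sqrt d$. Using (4), we obtain
$$E_{c'}\big|\tilde\psi\big(Z_{c'}(\rho\varepsilon^{(i)})\big)\big|\le h+2\sqrt d\,e^{-k/2}h+h\le3h.$$
Lemma 1, now with $N=|\cdot|$, gives
$$\rho\,\big\{E\big(|J_i\bar\varepsilon^{(i)}|^2\mid\xi\big)\big\}^{1/2}\le3k^{3/2}h+\kappa h\le Qh.$$

Given $\xi$, the vectors $J_i\bar\varepsilon^{(i)}$ are independent. They have mean zero, because negating $\varepsilon^{(i)}$ leaves $J_i$ unchanged. The second term of (11) therefore has root mean square length at most $Qh/(\rho\sqrt m)$. Adding the bound for $R$ completes the proof. $\square$

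**Proof of Lemma 3:** Let $L=\lceil\sqrt{\log d/\log k}\,\rceil$ and $b=Q^L$. Since $k\le Q\le k^2$, we have $b^L\ge d$ and
$$\log b\le2\sqrt{\log d\log k}+2\log k\le\log d+3\log k. \tag{12}$$
By (4), $\kappa\le b^{-2}$. Put
$$m=\lceil4b^8t^{-2}\rceil,\qquad\rho_l=Q^{l+1}b^2/\sqrt m,\qquad h_l=b^{1-l}\sqrt{d/m}.$$
Let $l^*$ be the first $l\ge0$ with $h_l\le\rho_l$. Then $l^*\le L$, since $h_L\le b/\sqrt m$.

Let $T_0$ be the mean of $m$ observations. For $l<l^*$, obtain $T_{l+1}$ from $k$ independent copies of $T_l$ by (5), with $(\rho,h)=(\rho_l,h_l)$. All these statistics are equivariant. Let
$$p_l=P(T_l-\theta\notin\rho_lK+h_lB).$$
Since $E|T_0-\theta|^2\le d/m$, we have $p_0\le b^{-2}$.

Condition on the event that all $k$ copies of $T_l-\theta$ lie in $\rho_lK+h_lB$. This set is symmetric, so the copies remain independent and symmetric. By Lemma 2, the root mean square distance from $T_{l+1}-\theta$ to $\rho_{l+1}K$ is then at most $2b^{-2}h_l=2h_{l+1}/b$. Hence $p_{l+1}\le kp_l+4b^{-2}$, and
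$$p_{l^*}\le8k^Lb^{-2}\le1/(2k^2)\le1/25.$$
Outside an event of this probability, (1) gives
$$\|T_{l^*}-\theta\|\le2\rho_{l^*}\le2b^4/\sqrt m\le t.$$

The sample sizes satisfy $N_0=m$ and $N_{l+1}=kN_l+km$. Thus $N_{l^*}\le3k^Lm\le5b^9t^{-2}$, which is at most $\Lambda_dt^{-2}$ by the first inequality in (12). Take $T=T_{l^*}$. $\square$

**Proof of Theorem 1:** We first recall the basic property of the metric median. Suppose that each of $j$ independent points lies within $a$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-j/8}$. On that event, the selected ball has radius at most $2a$ and contains one of these points. The metric median is then within $3a$ of $\theta$.

Consequently, all medians in Step 1 are within $3\sigma$ of $\theta$ with probability at least $24/25$, and then $\hat\sigma\le6\sigma$.

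Next, let $\zeta,\zeta'$ be the errors of two of these medians, and put $p(v)=P(\|\zeta\|\ge v)$. The vectors $\zeta-\zeta'$ and $\zeta+\zeta'$ have the same distribution, and one of them has norm at least $\|\zeta\|$. So $P(\|\zeta-\zeta'\|\ge v)\ge p(v)/2$, and $P(\hat\sigma<v)\le\{1-p(v)/2\}^{50N}$. The variable $p(\|V_i-\theta\|)$ is independent of $\hat\sigma$ and stochastically at least as large as a uniform variable on $(0,1)$. Therefore
$$P(\|V_i-\theta\|>\hat\sigma)\le\int_0^1(1-w/2)^{50N}\,dw\le\frac1{25N}.$$

Condition on $\hat\sigma$ and on the event that $\|V_i-\theta\|\le\hat\sigma$ for all $i$. The $V_i-\theta$ remain independent, identically distributed and symmetric. If $\hat\sigma>0$, Lemma 3 applies to the $V_i/\hat\sigma$. If $\hat\sigma=0$, then $U=\theta$. Altogether, with $a=t\sigma/3$,
$$P(\|U-\theta\|>a)\le3/25\le1/8. \tag{13}$$

The metric median of $2q$ copies of $U$ is thus within $3a$ of $\theta$ with probability at least $1-e^{-q/4}\ge1-\delta$. This proves (a).

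For (b), note that $U$ is equivariant. If $\theta=0$, the $U_j$ are independent and symmetric, so each indicator in (6) has mean at most $1/2$. Now let $\theta\ne0$ and $\|\theta\|\ge3a$. By (13), both members of a pair are within $\|\theta\|/3$ of $\theta$ with probability at least $3/4$, and then
$$\|U_{2j-1}+U_{2j}\|\ge\tfrac43\|\theta\|>\tfrac23\|\theta\|\ge\|U_{2j-1}-U_{2j}\|.$$
Hoeffding's inequality bounds both error probabilities by $e^{-q/32}\le\delta$.

The number of observations is $202qN\lceil8\log(2525N)\rceil$. This has the stated form after the constant in $\Lambda_d$ is increased. $\square$

**Proof of Theorem 2:** First take $m=1$. Write $|M|_F$ for the Frobenius norm and $S_0=\mathrm{id}-\Pi$. The map $S_0$ is 1-Lipschitz and is the gradient of the convex function $\frac12\mathrm{dist}^2(\cdot,rK)$. Its Jacobian therefore exists almost everywhere, is symmetric, and lies between $0$ and $I$. If $M_l$ is invertible, then
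$$M_{l+1}=\tfrac12(I+J_l)M_l,\qquad J_l=E_{c,G}\,\nabla S_0\big(M_l(Z_c^\circ(\varepsilon^{(l)})+\eta G)\big).$$
By induction, every $M_l$ is invertible and has operator norm at most 1. Hence $\psi_l$ is $\eta$-smooth.

Condition on the blocks before $l$, and write $M=M_l$ and $Z=Z_c^\circ(\varepsilon^{(l)})$. Gaussian integration by parts gives
$$E|J_lM|_F^2\le E\,\mathrm{tr}(M^\top J_lM)=\eta^{-1}E\big\langle MG,\;S_0(MZ+\eta MG)\big\rangle,$$
and
$$|S_0(MZ+\eta MG)|\le|MZ|+\eta|MG|\,\mathbf 1\{\eta\|MG\|>r\}.$$
Here $E|MZ|^2\le|M|_F^2/k$ and $E|MG|^4\le3|M|_F^4$. Since $MM^\top\preceq I$, we have $E\|MG\|\le\ell$, so the indicator has mean at most $1/768$. By the Cauchy–Schwarz inequality,
$$E|J_lM|_F^2\le\Big\{\frac1{\eta\sqrt k}+\Big(\frac3{768}\Big)^{1/4}\Big\}|M|_F^2=\tfrac12|M|_F^2.$$
It follows that $E|M_{l+1}|_F^2\le\frac34E|M_l|_F^2$. By (4), $E|M_k\bar\varepsilon^{(k)}|^2\le d(3/4)^k\le1$.

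Now $U-\theta=\frac12\sum_{l<k}W_l\bar\varepsilon^{(l)}+M_k\bar\varepsilon^{(k)}$. Let $D^2=25dk(k+1)$, and let $\mathcal E_l$ be the event that all noise vectors in block $l$ have Euclidean length at most $D$. By Markov's inequality, all these events hold with probability at least $24/25$.

For large $C_1$, the right side of (3) is at most 1. Apply Lemma 1 conditionally on the earlier blocks and on $\mathcal E_l$. On this event, $W_l\bar\varepsilon^{(l)}=g_l+R_l$, with $\|g_l\|\le k^{3/2}r$ and $E(|R_l|\mathbf 1_{\mathcal E_l})\le1$. Jensen's inequality gives $\|x\|\le2\ell|x|$ for all $x$. Another use of Markov's inequality shows that, with probability at least $23/25$,
$$\|U-\theta\|\le\tfrac12k^{5/2}r+50k\ell\le Ck^2\ell.$$

For general $m$, the rescaled means are symmetric about $\sqrt m\,\theta$ and have dispersion matrix at most $I$. So (13) holds with $a=Ck^2\ell/\sqrt m$, where $m=\lfloor n/\{2qk(k+1)\}\rfloor\ge1$. Then $3a\le r_n$, and the argument following (13) gives all the assertions. The bound on the level uses only the equivariance of $U$. $\square$

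**Proof of Proposition 1:** (a) Let the null distribution be uniform on $\{-1,1\}^d$. In the $j$-th alternative, fix the $j$-th coordinate at 1, so that $\theta=\mathbf e_j$ and $\sigma=1$. Under the null, the $d$ likelihood ratios are independent, each with mean 1 and variance $2^n-1$. The uniform mixture of the alternatives is thus within total variation distance $\frac12\sqrt{2^n/d}$ of the null.

(b) Let the null distribution be uniform on $\{\pm\mathbf e_j\}$. For $v\in\{-1,1\}^d$, let the alternative be uniform on $\{v_j\mathbf e_j:j\le d\}$. Its mean $v/d$ has norm 1. When $v$ is chosen uniformly, the law of the sample agrees with the null law on the event that no index is repeated. This event has probability at least $1-n^2/(2d)$.

(c) Let $\varepsilon$ be uniform on $\{\pm\mathbf e_j:j\ge2\}$, and let $\theta$ be $0$ or $\mathbf e_1$. If no index is repeated, then $\|\sum_ia_iX_i\|=\sum_i|a_i|$ for all real $a_i$ and for both values of $\theta$. A repetition has probability at most $n^2/\{2(d-1)\}$. $\square$

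## References

Aden-Ali, I., Cherapanamjeri, Y., Høgsgaard, M. M., Larsen, K. G. and Zhivotovskiy, N. (2026) Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

Bartl, D., Lugosi, G., Oliveira, R. I. and Rico, Z. F. (2025) Robust, sub-Gaussian mean estimators in metric spaces. arXiv:2509.13606.

Bartl, D. and Mendelson, S. (2025) Uniform mean estimation via generic chaining. Preprint.

Bergh, J. and Löfström, J. (1976) *Interpolation Spaces: An Introduction*. Springer, Berlin.

Chen, S. X. and Qin, Y. L. (2010) A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, **38**, 808–835.

Depersin, J. and Lecué, G. (2022) Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. *Probab. Theory Related Fields*, **183**, 997–1025.

Feng, L. (2026) High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

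Hsu, D. and Sabato, S. (2016) Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, **17**(18), 1–40.

John, F. (1948) Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant on his 60th Birthday*, 187–204. Interscience, New York.

Lugosi, G. and Mendelson, S. (2019) Near-optimal mean estimators with respect to general norms. *Probab. Theory Related Fields*, **175**, 957–973.

Minsker, S. (2015) Geometric median and robust estimation in Banach spaces. *Bernoulli*, **21**, 2308–2335.

Nemirovsky, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Novikov, G., Steurer, D. and Tiegel, S. (2023) Robust mean estimation without moments for symmetric distributions. *Adv. Neural Inf. Process. Syst.*, **36**.

Oliveira, R. I. and Resende, L. (2023) Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

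Paninski, L. (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, **54**, 4750–4755.

Pisier, G. (1989) *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, Cambridge.

Saha, E., Sarkar, S. and Ghosh, A. K. (2016) On some high dimensional one-sample tests based on functions of interpoint distances. Preprint.

Wang, L., Peng, B. and Li, R. (2015) A high-dimensional nonparametric multivariate test for mean vector. *J. Amer. Statist. Assoc.*, **110**, 1658–1669.

Whitehouse, J., Chugg, B., Martinez-Taboada, D. and Ramdas, A. (2024) Nonasymptotic heavy-tailed mean estimation in smooth Banach spaces. arXiv:2411.11271.
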